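\documentclass{amsart}

\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}

\newcommand\ta{\tilde{a}}
\newcommand\cE{\mathcal{E}}
\newcommand\cV{\mathcal{V}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[The spectrum of the FETI-DP dual operator]
{The spectrum of the unpreconditioned FETI-DP dual operator with vertex constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine all nonzero eigenvalues of the unpreconditioned FETI-DP dual operator up to constant factors, for the Poisson equation with linear elements, vertex constraints, and shape-regular quasi-uniform meshes and subdomains.
For large $H/h$, the floating subdomains produce a separated cluster of eigenvalues.
In three dimensions, this lowers the bound on the number of conjugate gradient steps in exact arithmetic from $O(H/h)$ to $O((H/h)^{1/2}\ln (H/h))$, provided that every subdomain with an edge on the outer boundary also has a face there.
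No bound that is independent of the number of subdomains can have a smaller order.
For the uniform partition of a square, we also find the leading constant of the condition number.
\end{abstract}

\maketitle

Lee, Park, and Park~\cite[Proposition~3]{LPP}, repairing the proof of~\cite[Lemma~5]{LP}, showed that the FETI-DP dual operator $F = B_{\Delta}S^{-1}B_{\Delta}^T$ satisfies
\begin{equation}
\label{known}
h^{2-d} \lesssim \lambda_{\min}(F) \leq \lambda_{\max}(F) \lesssim h^{2-d} n \mu ,
\end{equation}
where
\begin{equation*}
n = \frac{H}{h}, \qquad
\mu = \begin{cases} \, 1 + \ln n & \textrm{ for } d = 2, \\ \, n & \textrm{ for } d = 3. \end{cases}
\end{equation*}
Hence $\kappa(F) \lesssim n\mu$, and the conjugate gradient~(CG) method reaches a fixed accuracy in $O(\sqrt{n\mu})$ steps.
We replace~\eqref{known} by a two-sided estimate for each eigenvalue (Proposition~\ref{Prop:F}).
It shows that the order of~\eqref{known} cannot be lowered when some subdomain floats, but that the iteration bound can (Propositions~\ref{Prop:CG} and~\ref{Prop:optimal}).
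Proposition~\ref{Prop:constant} gives the asymptotic value of $\kappa(F)$ for the uniform partition of a square.

A recent variational derivation of condition number bounds for $F$ is given in~\cite{Park}.
The two-dimensional bound $n(1+\ln n)$ also holds for the closely related lumped preconditioner~\cite{LW}, whose spectrum was studied by numerical Fourier analysis in~\cite{BHM}.
Lower bounds for condition numbers of preconditioned methods are surveyed in~\cite{Brenner}.
For the original FETI method, the observation that a sparse upper spectrum accelerates CG appears in~\cite{FMR}, and two-sided estimates of Weyl type for stiffness matrices are proved in~\cite{XZZ}.
To our knowledge, neither the individual eigenvalues of $F$ nor the gap in its spectrum has been estimated before.

We first fix the setting.
Let $\Omega \subset \mathbb{R}^d$, $d=2,3$, be a bounded Lipschitz polygon or polyhedron.
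Let $\mathcal{T}_H$ be a simplicial mesh of $\Omega$ and $\mathcal{T}_h$ a refinement of it, both conforming, shape-regular, and quasi-uniform, with maximal diameters $H$ and $h$.
We partition $\Omega$ into $N \geq 2$ Lipschitz domains $\Omega_j$, each a union of a bounded number of coarse elements.
The constants hidden in $\lesssim$, $\gtrsim$, and $\simeq$ depend only on this bound and on the regularity of the meshes.
We write $j \sim l$ if $j \neq l$ and $\overline{\Omega}_j \cap \overline{\Omega}_l \neq \varnothing$.
A \emph{facet} is a $(d-1)$-dimensional face of a coarse element, and an \emph{interface facet} is one shared by two subdomains.

Let $\cV$ be a set of coarse vertices that meets $\overline{\Omega}_j \cap \overline{\Omega}_l$ whenever $j \sim l$; the set of all coarse vertices is an example.
Let $X_h^j$ be the space of continuous piecewise linear functions on $\Omega_j$ that vanish on $Z_j = \partial\Omega_j \cap \partial\Omega$.
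The space $X_h^c$ consists of all $v = (v_j) \in \prod_j X_h^j$ that are single-valued on $\cV$.
The form
\begin{equation*}
\ta(v,v) = \sum_{j=1}^N |v_j|_{H^1(\Omega_j)}^2
\end{equation*}
is positive definite on $X_h^c$, and we denote its matrix by $\tilde{A}$.
Interface nodes outside $\cV \cup \partial\Omega$ are called dual.
At a dual node $x$, the vector $Bv$ has the entries $v_j(x) - v_l(x)$, where $(j,l)$ runs over the edges of a connected simple graph on the subdomains sharing $x$.
Thus both redundant and nonredundant constraints are allowed.

If $S$ is the Schur complement of $\tilde{A}$ on the dual unknowns and $B_\Delta$ consists of the corresponding columns of $B$, then $F = B_{\Delta}S^{-1}B_{\Delta}^T = B\tilde{A}^{-1}B^T$.
We consider $F$ on the range of $B$, of dimension $M \geq 1$, and denote its eigenvalues by $\lambda_1 \geq \dots \geq \lambda_M > 0$.
They are the nonzero eigenvalues of $B^TBv = \lambda \tilde{A}v$, so that
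\begin{equation}
\label{minmax}
\lambda_k = \max_{\dim U = k} \, \min_{0 \neq v \in U} \frac{|Bv|^2}{\ta(v,v)}
= \min_{\operatorname{codim} U \leq k-1} \, \max_{0 \neq v \in U} \frac{|Bv|^2}{\ta(v,v)},
\end{equation}
where $U$ runs over subspaces of $X_h^c$ and $|\cdot|$ is the Euclidean norm.

We call $\Omega_j$ \emph{floating} if $Z_j$ is finite or empty, \emph{anchored} if $Z_j$ contains a facet, and \emph{hinged} otherwise.
A hinged subdomain has a coarse edge but no facet on $\partial\Omega$.
There are none if $d=2$, or if a box is divided into boxes by a tensor product grid.
We set
\begin{equation*}
\mu_j = \begin{cases}
\, \mu & \textrm{ if $\Omega_j$ is floating}, \\
\, 1 + \ln n & \textrm{ if $\Omega_j$ is hinged}, \\
\, 1 & \textrm{ if $\Omega_j$ is anchored}.
\end{cases}
\end{equation*}
The $N_0$ floating subdomains are numbered first, then the hinged ones, and then the anchored ones.
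Thus $\mu_1 \geq \dots \geq \mu_N = 1$.

The following lemma separates the contribution of the subdomain averages to $Bv$.

\begin{lemma}
\label{Lem:upper}
For $v \in X_h^c$, let $c_j$ be the average of $v_j$ over $\Omega_j$.
Then we have
\begin{subequations}
\begin{align}
|Bv|^2 &\lesssim h^{2-d} n \Big( \ta(v,v) + H^{d-2} \sum_{j \sim l} (c_j - c_l)^2 \Big), \label{up1} \\
H^{d-2} \sum_{j \sim l} (c_j - c_l)^2 &\lesssim \mu \, \ta(v,v), \label{up2} \\
H^{d-2} c_j^2 &\lesssim \mu_j |v_j|_{H^1(\Omega_j)}^2 \quad \textrm{ for } j > N_0. \label{up3}
\end{align}
\end{subequations}
\end{lemma}
\begin{proof}
Let $w_j = v_j - c_j$.
We combine the Poincar\'{e} inequality with, respectively, the trace inequality, the discrete Sobolev inequality~\cite[Lemma~2.3]{BX}, and the edge inequality~\cite[Section~4.6]{TW}.
This gives
\begin{subequations}
\begin{align}
\| w_j \|_{L^2(\partial\Omega_j)}^2 &\lesssim H |v_j|_{H^1(\Omega_j)}^2, \label{trace} \\
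\| w_j \|_{L^\infty(\Omega_j)}^2 &\lesssim H^{2-d} \mu \, |v_j|_{H^1(\Omega_j)}^2, \label{Sobolev} \\
\| w_j \|_{L^2(e)}^2 &\lesssim (1 + \ln n) |v_j|_{H^1(\Omega_j)}^2, \label{edge}
\end{align}
\end{subequations}
where, in~\eqref{edge}, $d=3$ and $e$ is a coarse edge in $\overline{\Omega}_j$.

The sum of the squared nodal values of a finite element function $w$ on $\partial\Omega_j$ is comparable to $h^{1-d}\|w\|_{L^2(\partial\Omega_j)}^2$, and $\partial\Omega_j$ contains $O(n^{d-1})$ nodes.
Hence
\begin{equation*}
|Bv|^2 \lesssim h^{1-d} \sum_{j=1}^N \| w_j \|_{L^2(\partial\Omega_j)}^2 + n^{d-1} \sum_{j \sim l} (c_j - c_l)^2 ,
\end{equation*}
and~\eqref{up1} follows from~\eqref{trace}.
If $j \sim l$, then $c_j - c_l = w_l(x) - w_j(x)$ at a common point $x \in \cV$, so~\eqref{Sobolev} yields~\eqref{up2}.
Finally, $w_j = -c_j$ on $Z_j$.
Thus~\eqref{up3} follows from~\eqref{trace} if $\Omega_j$ is anchored and from~\eqref{edge} if it is hinged.
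\end{proof}

For the lower bounds, we construct two families of test functions.
By mesh regularity, there is a constant $\theta \simeq 1$ with the following properties.
The ball of radius $2\theta H$ about the barycenter of an interface facet $f$ meets no other facet.
A coarse vertex in $\Omega$ has distance greater than $\theta H$ from $\partial\Omega$ and from the other coarse vertices.
Let $D_f$ be the open ball of radius $\theta H$ about the barycenter of $f$; these balls are pairwise disjoint.
For $c \in \mathbb{R}^N$, we write
\begin{equation*}
\cE(c) = \sum_f (c_j - c_l)^2 ,
\end{equation*}
where $f$ runs over the interface facets and $\Omega_j$, $\Omega_l$ are the subdomains sharing $f$.

\begin{lemma}
\label{Lem:cluster}
There is a constant $n_0 \simeq 1$ such that, if $n \geq n_0$ and $\Omega_k$ is not anchored, then
\begin{equation*}
|Bv|^2 \gtrsim h^{2-d} n \mu_k \, \ta(v,v)
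\end{equation*}
on a $k$-dimensional subspace of $X_h^c$.
\end{lemma}
\begin{proof}
Let $R = \theta H/2$, and take $n_0$ so large that $R \geq 3h$.
Let $Z$ be a union of a bounded number of coarse simplices of dimension at most $d-2$.
We define $\chi_Z$ as the nodal interpolant of the standard logarithmic cutoff
\begin{equation*}
x \mapsto \min \left\{ 1, \, \max \left\{ 0, \, \frac{\ln (R/\dist(x,Z))}{\ln (R/h)} \right\} \right\}.
\end{equation*}
It equals $1$ on $Z$ and vanishes where $\dist(x,Z) \geq \theta H$.
Moreover,
\begin{equation*}
|\nabla\chi_Z(x)| \lesssim \frac{1}{(h + \dist(x,Z))(1+\ln n)} .
\end{equation*}
For $s \lesssim H$, the $s$-neighborhood of $Z$ has volume $O(H^{d-2}s^2)$.
Summing over $O(1+\ln n)$ dyadic shells, we get $|\chi_Z|_{H^1}^2 \lesssim H^{d-2}(1+\ln n)^{-1}$.
If $d=3$ and $Z$ is finite, we take for $\chi_Z$ the sum of the nodal basis functions at $Z$ instead, so that $|\chi_Z|_{H^1}^2 \lesssim h = H/\mu$.
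We put $\chi_{\varnothing} = 0$.

For each $x \in \cV \cap \Omega$, choose an index $j(x)$ with $x \in \overline{\Omega}_{j(x)}$.
Given $c \in \mathbb{R}^N$ with $c_j = 0$ for $j > k$, we define
\begin{equation*}
v_j = c_j (1 - \chi_{Z_j}) + \sum_{x \in \cV \cap \Omega \cap \overline{\Omega}_j} (c_{j(x)} - c_j) \chi_{\{x\}} \quad \textrm{ in } \Omega_j ,
\end{equation*}
where the first term is omitted for $j > k$.
Then $v_j = 0$ on $Z_j$, and $v_j(x) = c_{j(x)}$ for each $x$ in the sum.
Hence $v \in X_h^c$.
Since $\mu \geq \mu_j \geq \mu_k$ for $j \leq k$, we have
\begin{equation}
\label{cluster1}
\ta(v,v) \lesssim \frac{H^{d-2}}{\mu_k} \Big( \sum_{j : Z_j \neq \varnothing} c_j^2 + \sum_{j \sim l} (c_j - c_l)^2 \Big).
\end{equation}

We claim that both sums in~\eqref{cluster1} are $O(\cE(c))$.
The coarse elements containing a given vertex are bounded in number, and they are connected through facets because $\Omega$ is Lipschitz.
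If the vertex lies on $\partial\Omega$, one of them has a facet on $\partial\Omega$ and therefore belongs to an anchored subdomain, where $c$ vanishes.
Thus each $c_j$ in the first sum, and each $c_j - c_l$ in the second, is a sum of boundedly many differences across interface facets at one vertex.
Each facet is used a bounded number of times, which proves the claim.

On the other hand, $v_j - v_l = c_j - c_l$ on $f \cap D_f$ if $\Omega_j$ and $\Omega_l$ share the facet $f$.
This set contains $\gtrsim n^{d-1}$ nodes, each of which is dual and belongs to only these two subdomains.
Therefore
\begin{equation*}
|Bv|^2 \gtrsim n^{d-1} \cE(c) \gtrsim n^{d-1} H^{2-d} \mu_k \, \ta(v,v) = h^{2-d} n \mu_k \, \ta(v,v).
\end{equation*}
If $v=0$, then $\cE(c) = 0$, so $c$ is constant and equal to $c_N = 0$.
Hence the linear map $c \mapsto v$ has a $k$-dimensional range.
\end{proof}

\begin{lemma}
\label{Lem:bumps}
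If $2h \leq r \leq \theta H/6$, then $|Bv|^2 \gtrsim h^{1-d} r \, \ta(v,v)$ on a subspace of $X_h^c$ of dimension $\gtrsim N (H/r)^{d-1}$.
\end{lemma}
\begin{proof}
As $\Omega$ is connected, there are at least $N-1$ interface facets $f$.
Each $D_f$ contains $\gtrsim (H/r)^{d-1}$ disjoint balls of radius $3r$ with centers $y \in f$.
On one of the two subdomains sharing $f$, let $\psi_y$ be the nodal interpolant of $\min\{1, \max\{0, 2 - |x-y|/r\}\}$, and let $\psi_y = 0$ on all other subdomains.
Then $\psi_y$ is supported inside its ball and belongs to $X_h^c$.
Its gradient is $O(1/r)$, and its jump is $\pm 1$ at the nodes of $f$ within distance $r$ of $y$.
Hence
\begin{equation*}
\ta(\psi_y, \psi_y) \lesssim r^{d-2}, \qquad |B\psi_y|^2 \gtrsim (r/h)^{d-1}.
\end{equation*}
Since their supports are disjoint, the $\psi_y$ are orthogonal for both forms, and their span has the required properties.
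\end{proof}

With these lemmas, we can estimate every eigenvalue of $F$.

\begin{proposition}
\label{Prop:F}
For $1 \leq k \leq M$, we have
\begin{equation}
\label{main}
\lambda_k \simeq \begin{cases}
\, h^{2-d} \, n \, \mu_k & \textrm{ for } k \leq N, \\
\, h^{2-d} \, n \left( \frac{N}{k} \right)^{\frac{1}{d-1}} & \textrm{ for } k > N.
\end{cases}
\end{equation}
In particular, $\lambda_M \simeq h^{2-d}$ and $\kappa(F) \simeq n\mu_1$.
\end{proposition}
\begin{proof}
We start with the upper bounds.
For $k \leq N_0$, the bound follows from~\eqref{up1} and~\eqref{up2}.
For $N_0 < k \leq N$, we restrict $v$ to the subspace $c_1 = \dots = c_{k-1} = 0$.
There~\eqref{up3} gives
\begin{equation*}
H^{d-2} \sum_{j \sim l} (c_j - c_l)^2 \lesssim H^{d-2} \sum_{j \geq k} c_j^2 \lesssim \mu_k \, \ta(v,v),
\end{equation*}
and we conclude by~\eqref{up1} and~\eqref{minmax}.

Now let $k > N$.
For an integer $q \geq 1$, the Freudenthal subdivision splits each coarse element into $q^d$ uniformly shape-regular simplices of diameter $\simeq H/q$; they need not be related to $\mathcal{T}_h$.
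We require $v_j$ to have zero average on each such simplex $\tau \subset \overline{\Omega}_j$ that has a $(d-1)$-dimensional face on $\partial\Omega_j$.
These are at most $C_1 N q^{d-1}$ conditions, with $C_1 \simeq 1$.
Under them, the trace and Poincar\'{e} inequalities on each $\tau$ yield
\begin{equation*}
|Bv|^2 \lesssim h^{1-d} \sum_{j=1}^N \| v_j \|_{L^2(\partial\Omega_j)}^2 \lesssim h^{1-d} \frac{H}{q} \, \ta(v,v).
\end{equation*}
If $k - 1 \geq C_1 N$, we take the largest $q$ with $C_1 N q^{d-1} \leq k-1$ and apply~\eqref{minmax}.
Otherwise $k \simeq N$, and $\lambda_k \leq \lambda_N \lesssim h^{2-d} n$ suffices.

We turn to the lower bounds.
Consider the functions that vanish at all nodes that are not dual and whose values at each dual node sum to zero.
Since the constraint graphs are connected and of bounded size, these functions form an $M$-dimensional space on which $|Bv|^2$ is comparable to the sum of the squared nodal values.
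The inverse inequality then gives, as in~\eqref{known},
\begin{equation}
\label{bottom}
\lambda_M \gtrsim h^{2-d}.
\end{equation}
Let $k' = \max\{k, N\}$ and $r = \theta' H (N/k')^{1/(d-1)}$.
We choose the constant $\theta' \leq \theta/6$ so small that the lower bound for the dimension in Lemma~\ref{Lem:bumps} is at least $k'$.
Then
\begin{equation*}
\lambda_k \gtrsim h^{1-d} r \simeq h^{2-d} n (N/k')^{\frac{1}{d-1}},
\end{equation*}
by Lemma~\ref{Lem:bumps} if $r \geq 2h$ and by~\eqref{bottom} if $r < 2h$.
This is the desired bound if $k > N$, if $\Omega_k$ is anchored, or if $n < n_0$.
Lemma~\ref{Lem:cluster} covers the remaining case.

For large $n$ we have $M \simeq N n^{d-1}$, so~\eqref{main} gives $\lambda_M \simeq h^{2-d}$.
For bounded $n$, all eigenvalues are comparable to $h^{2-d}$.
\end{proof}

Proposition~\ref{Prop:F} contains~\eqref{known} as the cases $k=1$ and $k=M$.
It also shows that exactly one eigenvalue per floating subdomain has the largest order allowed by~\eqref{known}.
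More precisely, there are constants $\alpha, \beta \simeq 1$ with $\beta \geq 2\alpha$ such that, in the absence of hinged subdomains, the spectrum of $h^{d-2}F$ lies in
\begin{equation}
\label{gap}
[\alpha, \beta n] \cup [\alpha n \mu, \beta n \mu].
\end{equation}
Hinged subdomains add the interval $[\alpha n (1+\ln n), \beta n (1+\ln n)]$.
The upper cluster may contain arbitrarily many eigenvalues, but the ratio of its endpoints is bounded independently of $N$ and $n$.

We next apply CG in exact arithmetic to a system with the matrix $F$, on the range of $B$.
For $0 < \varepsilon \leq 1/4$, let $m(\varepsilon)$ be the least number of steps that reduces the $F$-norm of every initial error by the factor $\varepsilon$.
The usual polynomial error bound is attained at each step by some initial error~\cite{Greenbaum}.
Hence $m(\varepsilon)$ is the least $m$ such that
\begin{equation}
\label{CG}
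\min_{\deg p \leq m, \; p(0) = 1} \; \max_{1 \leq k \leq M} |p(\lambda_k)| \leq \varepsilon .
\end{equation}
In particular, it does not change when $F$ is multiplied by a positive constant.
The polynomials in the next proof follow Axelsson~\cite{Axelsson} and Axelsson and Lindskog~\cite{AL}; see~\cite{SCH} for several clusters.
The new ingredient is the a priori location of the spectrum.

\begin{proposition}
\label{Prop:CG}
Let $\ell = \ln (2/\varepsilon)$.
If no subdomain is hinged, then
\begin{equation}
\label{CG1}
m(\varepsilon) \lesssim \begin{cases}
\, \left( \frac{H}{h} \right)^{1/2} \ln \left( 2 + \ln \frac{H}{h} \right) \ell & \textrm{ for } d = 2, \\
\, \left( \frac{H}{h} \right)^{1/2} \left( 1 + \ln \frac{H}{h} \right) \ell & \textrm{ for } d = 3.
\end{cases}
\end{equation}
With hinged subdomains, the bound for $d=3$ holds with the additional factor $\ln ( 2 + \ln \frac{H}{h} )$.
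In all cases, we also have
\begin{equation}
\label{CG2}
m(\varepsilon) \lesssim N + \left( N n^{d-1} \ell^{2d-2} \right)^{\frac{1}{2d-1}}.
\end{equation}
\end{proposition}
\begin{proof}
We work with $h^{d-2}F$.
For $0<a<b$, a scaled Chebyshev polynomial of degree $\lceil \frac{1}{2}\sqrt{b/a} \, \ell \rceil$ equals $1$ at the origin and is bounded by $\varepsilon$ on $[a,b]$.
We start from this polynomial for $[\alpha, \beta n]$, which has degree $O(\sqrt{n}\,\ell)$.

Suppose that $p$ has degree $m \geq 1$, $p(0) = 1$, and $|p| \leq \varepsilon$ on $[\alpha, \beta n]$.
The extremal growth property of Chebyshev polynomials, applied on $[\beta n/2, \beta n]$, gives
\begin{equation*}
|p(t)| \leq \varepsilon \left( \frac{8t}{\beta n} \right)^m \quad \textrm{ for } t \geq \beta n.
\end{equation*}
For $s \geq 1$, we define
\begin{equation*}
p^+(t) = p(t) \left( 1 - \frac{t}{\beta n s} \right)^{m'}, \qquad m' = \left\lceil \frac{\beta}{\alpha} \, m \ln (8s) \right\rceil .
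\end{equation*}
Then $p^+(0) = 1$ and $|p^+| \leq |p|$ on $[0, \beta n s]$.
On $[\alpha n s, \beta n s]$ we have
\begin{equation*}
|p^+| \leq \varepsilon (8s)^m e^{-m' \alpha/\beta} \leq \varepsilon .
\end{equation*}
Thus this interval is included at the cost of a factor $O(\ln (8s))$ in the degree.
By~\eqref{gap}, one application with $s = \mu$ proves~\eqref{CG1}.
With hinged subdomains, we apply the step first with $s = 1 + \ln n$ and then with $s = \mu$.

For $N < k \leq M$, the polynomial $\prod_{i<k} (1 - t/\lambda_i)$ vanishes at $\lambda_1, \dots, \lambda_{k-1}$ and is bounded by $1$ on $[0, \lambda_k]$.
Multiplying it by the Chebyshev polynomial for $[\lambda_M/2, \lambda_k]$ and using~\eqref{main}, we get
\begin{equation*}
m(\varepsilon) \lesssim k + \sqrt{n} \, (N/k)^{\frac{1}{2d-2}} \, \ell .
\end{equation*}
This also holds for $k > M$, since $m(\varepsilon) \leq M$.
We obtain~\eqref{CG2} by taking $k = N + \lceil (N n^{d-1} \ell^{2d-2})^{1/(2d-1)} \rceil$.
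\end{proof}

For fixed $\varepsilon$ and $d=3$, estimate~\eqref{known} gives $O(n)$ steps, whereas~\eqref{CG1} gives $O(n^{1/2}\ln n)$.
If $N$ is fixed as well,~\eqref{CG2} gives $O(n^{1/3})$ for $d=2$ and $O(n^{2/5})$ for $d=3$.
We now show that, among bounds independent of $N$, the three-dimensional estimate in~\eqref{CG1} is optimal, including its logarithm.
We do not prove the corresponding statement for $d=2$.

\begin{proposition}
\label{Prop:optimal}
There are absolute constants $c_0, n_1, T > 0$ with the following property.
For every integer $n \geq n_1$ and every $0 < \varepsilon \leq 1/4$, the unit cube has a tensor product partition into boxes whose side lengths all differ by factors of at most $T$, and a mesh with $H/h = n$ that is uniform in each box, such that
\begin{equation*}
m(\varepsilon) \geq c_0 \, n^{1/2} \ln n \, \ln (2/\varepsilon).
\end{equation*}
\end{proposition}
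\begin{proof}
Throughout the proof, each subdomain is a box divided into $n^3$ congruent cells, and both meshes are obtained by the Kuhn subdivision into six tetrahedra.
The set $\cV$ consists of the corners of the boxes.
On subdomain edges, we fix one constraint graph for each of the three directions.
We first show that the spectrum can be made arbitrarily dense in a union of two intervals.

As a reference problem, we divide $(0,L)^3$, $L \geq 4$, into $L^3$ unit cubes.
Let $\nu_k$ be the eigenvalues of its dual operator divided by $n$.
There are $(L-2)^3 \geq L^3/8$ floating subdomains, and the number of eigenvalues is at least $3L^2(L-1)(n-1)^2 \geq L^3n^2/3$.
By Proposition~\ref{Prop:F}, there is an absolute constant $\Lambda \geq 2$ such that $[\tau/\Lambda, \Lambda\tau]$ contains at least $L^3/8$ of the $\nu_k$ whenever $\tau = n^2$ or $3 \leq \tau \leq n$.
In the latter case we use the indices $L^3(n/\tau)^2 < k \leq 3L^3(n/\tau)^2$.
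We set $T = 2\Lambda^2$, $n_1 = 6\Lambda$, and
\begin{equation*}
\Sigma = [a, A] \cup [b, 2b], \qquad a = 3, \quad A = \frac{n}{\Lambda}, \quad b = \frac{n^2}{2\Lambda}.
\end{equation*}
Taking $\tau = \Lambda z$ or $\tau = n^2$, we see that for each $z \in \Sigma$, the interval $[z, Tz]$ contains at least $L^3/8$ of the $\nu_k$.

Let $0 < \delta < 1$, and choose $z_1, \dots, z_J \in \Sigma$ such that every point of $\Sigma$ is within $\delta$ of one of them.
Each $[z_i, Tz_i]$ is covered by $J'$ intervals of the form $[tz_i, t(z_i+\delta)]$ with $1 \leq t \leq T$, where $J'$ is independent of $L$.
Hence there is $t_i \in [1,T]$ such that
\begin{equation}
\label{pigeon}
\nu_k/t_i \in [z_i, z_i + \delta] \quad \textrm{ for at least } L^3/(8J') \textrm{ indices } k.
\end{equation}
Consider the one-dimensional grid formed by $L$ intervals of length $t_1$, then $L$ intervals of length $t_2$, and so on up to $t_J$.
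Its threefold tensor product partitions a cube into boxes, and we let $F$ be the associated dual operator.
The $i$th diagonal block $Q_i$ of this partition is the reference partition dilated by $t_i$.

Let $W_i \subset X_h^c$ consist of the functions whose components all vanish on $\partial Q_i$.
Its codimension $\rho$ is $O(L^2n^2)$.
The space $W_i$ splits into functions supported inside and outside $Q_i$, and this splitting is orthogonal for both forms in~\eqref{minmax}.
In three dimensions, dilation by $t_i$ multiplies $\ta$ by $t_i$ and does not change $B$.
Thus the numbers $n\nu_k/t_i$ are among the eigenvalues $\lambda_1' \geq \lambda_2' \geq \cdots$ of the problem restricted to $W_i$.
By Cauchy interlacing, $\lambda_k \geq \lambda_k' \geq \lambda_{k+\rho}$, where zero eigenvalues are included.
Therefore an interval containing more than $\rho$ of the $\lambda_k'$ contains some $\lambda_k$.
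For large $L$ we have $L^3/(8J') > \rho$, and~\eqref{pigeon} shows that $F/n$ has an eigenvalue in every $[z_i, z_i+\delta]$.
Consequently,
\begin{equation}
\label{dense}
\textrm{every point of $\Sigma$ is within $2\delta$ of an eigenvalue of $F/n$.}
\end{equation}

Next, let $g$ be the value at $0$ of the Green function of $\mathbb{C} \setminus \Sigma$ with pole at infinity.
Bernstein's lemma~\cite[Theorem~5.5.7]{Ransford} states that $|p(0)| \leq e^{mg} \max_\Sigma |p|$ if $\deg p \leq m$.
With $Y(t) = (t-a)(t-A)(t-b)(t-2b)$, the classical formula for the Green function~\cite[Section~14]{Widom} reads
\begin{equation*}
g = \int_0^a \frac{\zeta - t}{\sqrt{Y(t)}} \, dt, \qquad
\zeta = \int_A^b \frac{t \, dt}{\sqrt{Y(t)}} \bigg/ \int_A^b \frac{dt}{\sqrt{Y(t)}} .
\end{equation*}
Since $A \geq 2a$, we have $\frac{1}{2} t^2 (t-A)(b-t) \leq Y(t) \leq 2b^2t^2$ on $[A,b]$.
It follows that $\zeta \leq 2\pi b/\ln (b/A)$.
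On $[0,a]$ we have $Y(t) \geq \frac{1}{4}(a-t)Ab^2$, and so
\begin{equation}
\label{Green}
g \leq \frac{8\pi \sqrt{a/A}}{\ln (b/A)} \lesssim \frac{1}{n^{1/2} \ln n}.
\end{equation}

Let $m$ be the largest integer smaller than $g^{-1}\ln \frac{1}{2\varepsilon}$.
By equivalence of norms, there is $C_2 \geq 1$, depending only on $m$ and $\Sigma$, such that $\max_{[0,2b+2]} |p'| \leq C_2 \max_\Sigma |p|$ whenever $\deg p \leq m$.
We carry out the construction with $\delta = 1/(4C_2)$.
If $\deg p \leq m$ and $p(0) = 1$, then~\eqref{dense} gives
\begin{equation*}
\max_k |p(\lambda_k/n)| \geq \frac{1}{2} \max_\Sigma |p| \geq \frac{1}{2} e^{-mg} > \varepsilon .
\end{equation*}
By~\eqref{CG}, we have $m(\varepsilon) \geq g^{-1} \ln \frac{1}{2\varepsilon} \geq \frac{1}{3} g^{-1} \ln \frac{2}{\varepsilon}$, and~\eqref{Green} yields the assertion.
Rescaling the domain to the unit cube only multiplies $F$ by a constant.
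\end{proof}

Finally, we compute the leading constants in~\eqref{known} for the model problem of~\cite[Proposition~1]{LPP}.

\begin{proposition}
\label{Prop:constant}
Divide $(0,1)^2$ into $L^2$ equal squares, $L \geq 3$, and each square uniformly into $2n^2$ right triangles.
Let $\cV$ be the set of corners of the squares.
Then, as $n \to \infty$,
\begin{equation*}
\lambda_1 = \frac{4}{\pi} \, n \ln n \left( 1 + O \Big( \frac{1}{L} + \frac{1}{\sqrt{\ln n}} \Big) \right), \qquad
\lambda_M = \frac{1}{\sqrt{2}} + O \Big( \frac{1}{n} \Big),
\end{equation*}
with absolute implied constants.
In particular, $\kappa(F) \big/ \big( \frac{H}{h} \ln \frac{H}{h} \big) \to 4\sqrt{2}/\pi$ as $L, n \to \infty$.
\end{proposition}
\begin{proof}
We identify the nodes of a subdomain with $\{0, \dots, n\}^2$.
The local energy is $a_0 = K \otimes P + P \otimes K$, where
\begin{equation*}
K(y,y) = \sum_{i=1}^n (y_i - y_{i-1})^2, \qquad P(y,y) = \frac{1}{2}\sum_{i=1}^n (y_i^2 + y_{i-1}^2).
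\end{equation*}
The vectors $\phi_p = (\cos \frac{\pi p i}{n})_{i=0}^n$, $0 \leq p \leq n$, are orthogonal for both forms.
The number $\omega_p = P(\phi_p, \phi_p)$ equals $n/2$ for $0<p<n$ and $n$ otherwise, and $K(\phi_p,\phi_p) = \sigma_p \omega_p$ with $\sigma_p = 4\sin^2 \frac{\pi p}{2n}$.

We first treat $\lambda_1$.
On the local functions with zero $P \otimes P$-average, equipped with $a_0$, the Gram matrix of the four corner evaluations is
\begin{equation*}
G = \sum_{(p,q) \neq (0,0)} \frac{s_{pq} s_{pq}^T}{(\sigma_p + \sigma_q) \, \omega_p \omega_q}, \qquad
s_{pq} = \big( 1, (-1)^p, (-1)^q, (-1)^{p+q} \big)^T .
\end{equation*}
The four vectors $s_{pq}$ that occur are orthogonal and have length $2$.
The terms with $p$ or $q$ in $\{0,n\}$ contribute $O(1)$.
For the others, we use
\begin{equation*}
\frac{1}{\sigma_p + \sigma_q} = \frac{n^2}{\pi^2(p^2+q^2)} + O(1)
\end{equation*}
and the fact that $(p^2+q^2)^{-1}$ sums to $\frac{\pi}{8} \ln n + O(1)$ over each parity class.
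Hence all eigenvalues of $G$ equal $\gamma + O(1)$, where $\gamma = \frac{2}{\pi} \ln n$.

For $v \in X_h^c$, let $c_j$ now be the $P \otimes P$-average of $v_j$.
It differs from the integral average by $O(|v_j|_{H^1(\Omega_j)})$, so~\eqref{trace} remains valid, and
\begin{equation}
\label{const1}
|Bv| = \sqrt{(n-1)\,\cE(c)} + O \big( \sqrt{n \, \ta(v,v)} \big).
\end{equation}
We assign half of each term of $\cE(c)$ to each endpoint $x$ of the corresponding side, and use $(c_j - c_l)^2 \leq 2(c_j - v(x))^2 + 2(c_l - v(x))^2$.
Since two sides of a square meet at each corner, this gives
\begin{equation*}
\cE(c) \leq 2 \sum_{j=1}^N \, \sum_{x \in \cV \cap \overline{\Omega}_j} (v_j(x) - c_j)^2 \leq (2\gamma + O(1)) \, \ta(v,v).
\end{equation*}
Conversely, there is a local function $w$ with zero average, the value $-1$ at all four corners, and energy $\mathbf{1}^T G^{-1} \mathbf{1} = 4/(\gamma + O(1))$.
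Let $c_j = \pm 1$ in a checkerboard pattern on the $(L-2)^2$ floating squares, let $c_j = 0$ elsewhere, and put $v_j = c_j(1+w)$.
Then $v \in X_h^c$ and $\cE(c) = 8(L-2)^2 - 4(L-2)$, so that
\begin{equation*}
\cE(c) = (2\gamma + O(1)) \Big( 1 - \frac{1}{2(L-2)} \Big) \ta(v,v).
\end{equation*}
Together with~\eqref{const1} and~\eqref{minmax}, these two relations give the formula for $\lambda_1$.

We next bound $\lambda_M$ from above.
Let $r = 3 - 2\sqrt{2}$, so that $r + r^{-1} = 6$.
We have
\begin{equation*}
2(s^2+t^2) + (s-t)^2 - 2\sqrt{2}\,(s^2 - t^2) = (r^{1/2}s - r^{-1/2}t)^2 \geq 0 .
\end{equation*}
We sum this with $(s,t) = (y_{i-1}, y_i)$ up to an index where $y_i^2$ is smallest, and hence at most $P(y,y)/n$.
Since $\sigma_p = 4 - O(n^{-2})$ for $p \in \{n-2, n\}$, we obtain
\begin{equation*}
\sigma_p P(y,y) + K(y,y) \geq \big( 2\sqrt{2} - O(1/n) \big) y_0^2 \quad \textrm{ for } p \in \{n-2, n\}.
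\end{equation*}
The vector $\xi = \phi_n - \phi_{n-2}$ vanishes at both ends.
Expanding a local function as $w = \sum_p \phi_p \otimes y^p$ and using the Cauchy--Schwarz inequality, we get
\begin{equation*}
\big( \xi^T w(\cdot, 0) \big)^2 \leq \Big( \frac{1}{2\sqrt{2}} + O(1/n) \Big) |\xi|^2 \, a_0(w,w).
\end{equation*}
We regard $\xi$ as a multiplier supported on one interface side and apply this estimate on the two adjacent squares.
Then
\begin{equation*}
\xi^T F \xi = \max_{v \neq 0} \frac{(\xi^T Bv)^2}{\ta(v,v)} \leq \Big( \frac{1}{\sqrt{2}} + O(1/n) \Big) |\xi|^2 .
\end{equation*}

For the lower bound on $\lambda_M$, it suffices to extend data $u^1, \dots, u^4$ on the sides of a square, vanishing at the corners, linearly to a local function $w$ with
\begin{equation}
\label{const2}
a_0(w,w) \leq \big( 2\sqrt{2} + O(1/n) \big) \sum_{s=1}^4 |u^s|^2 .
\end{equation}
Indeed, for any $\xi \in \mathbb{R}^M$, extending $\pm\xi/2$ gives $v \in X_h^c$ with $Bv = \xi$ and $\ta(v,v) \leq (\sqrt{2} + O(1/n))|\xi|^2$, and~\eqref{minmax} applies.

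Let $e_i = r^i$ for $i<n$ and $e_n = 0$.
Let $w^s$ be the tensor product of $u^s$ along its side and $e$ in the inward direction, and put $w = \sum_s w^s$.
In what follows, we omit terms of size $O(nr^n)\sum_s |u^s|^2$; these include the cross terms of opposite sides.
For data $u$ on one side, write $D(u) = \sum_{i=1}^n (u_i + u_{i-1})^2$, so that $K(u,u) = 4|u|^2 - D(u)$.
Summing geometric series gives $P(e,e) = \frac{3}{4\sqrt{2}}$ and $K(e,e) = \frac{1}{\sqrt{2}}$ up to $O(r^n)$.
Hence
\begin{equation*}
a_0(w^s, w^s) = 2\sqrt{2} \, |u^s|^2 - \frac{3}{4\sqrt{2}} D(u^s).
\end{equation*}
For data $u$ and $u'$ on adjacent sides, indexed from their common corner, summation by parts gives $K(u,e) = -4u^Te$.
Moreover, $(1+r)\,u^Te = \sum_{i=1}^n (u_i + u_{i-1}) r^i$, which implies
\begin{equation*}
(u^Te)^2 \leq \frac{r^2}{(1+r)^2(1-r^2)} D(u) \leq r^2 D(u).
\end{equation*}
Therefore
\begin{equation*}
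2a_0(u \otimes e, e \otimes u') = -16 (u^Te)(u'^Te) \leq 8r^2 \big( D(u) + D(u') \big).
\end{equation*}
Each side has two corners, and $16r^2 < \frac{1}{2} < \frac{3}{4\sqrt{2}}$.
Thus the cross terms are absorbed, and~\eqref{const2} follows.
\end{proof}

\end{document}
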